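# Uncorrelated Ensemble Q-learning: Cubic Worst-Case Ensemble Size and the Limits of Second-Order Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble Q-learning counters overestimation by taking the minimum of $M$ Q-function approximators in the target. In the standard one-step model with i.i.d. uniform errors, about $\log_2 A$ approximators suffice for $A$ actions. We keep the uniform marginals and replace independence by a bound on the correlation between approximators. For exactly uncorrelated approximators, the size needed to rule out overestimation in the worst case is $\Theta(A^3)$, even if the actions remain independent. When dependence across actions is unrestricted, we determine this size to within two for every $A$. It is asymptotic to $\big(\frac{1+\sqrt3}{2}A\big)^3$. We also find the exact correlation, of order $A^{-3}$, from which no size gives a guarantee. Finally, we study size adaptation based on marginals and covariances, for exchangeable uncorrelated pools of $N$ approximators with error width $\tau$ and independent, tied actions. With discount $\gamma$, the least worst-case bias tends to $\gamma\tau$ if $N\ll A$, and to $\gamma\tau/3$ if $N\gg A\to\infty$.

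## 1 Introduction

Maximizing over noisy action values biases the Q-learning target upward [1]. Maxmin Q-learning [2] and REDQ [3] offset this by first minimizing over several approximators. Too few approximators leave a positive bias, and too many create a negative one.

Wang, Lin and Zhang [4] proposed Adaptive Ensemble Q-learning (AdaEQ) to choose between these extremes during learning. They study the bias for uniform errors of unequal widths and identify a critical size beyond which overestimation is excluded. Their algorithm adjusts the size using the measured standard deviations of the errors. Their analysis assumes independent errors, and they leave correlated errors as an open direction.

A natural extension would add the correlations both to the bounds and to the feedback. This raises the question: *how much of the theory of ensemble size adaptation survives when only the marginals and correlations of the errors are known?*

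We answer it in the one-step uniform error model of [4].

- **Zero correlation is far weaker than independence.** Errors can have the same marginals and covariance matrix as independent errors and still require more than $A^3/4-2$ approximators (Theorem 1 and Corollary 1).
- **The worst-case bias has a closed form.** Theorem 2 gives an upper bound for arbitrary widths, action values and dependence across actions. With equal widths and tied values, it is attained up to a shift of $M^{-2}$ in its argument. This locates the critical size to within two and the critical correlation exactly.
- **Second-order feedback leaves a constant bias.** For exchangeable uncorrelated pools with equal widths and independent, tied actions, Theorem 3 gives the limiting minimax bias when the pool is much smaller or much larger than $A$.

**Related Work.** The uniform error model is due to Thrun and Schwartz [1], and Lan et al. [2] computed the max-min bias for i.i.d. errors. Lee et al. [5] report strong correlation in trained Q-ensembles and regularize toward independence. EDAC [6] also encourages diversity among the members.

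The closest mathematical results bound an expected maximum through moments. Arnold and Groeneveld [7] and Aven [8] treat arbitrary dependence, and Bertsimas, Natarajan and Teo [9] include covariance information. Recently, Viakhirev, Borodin and Mkrtchian [10] found the sharp constants for independent and for nonnegatively correlated noise. Such results apply to the ensemble average, which dominates the minimum. The resulting bounds are nonnegative and do not locate a critical size. That requires using the marginal densities together with the correlations.

Our proofs borrow several classical ideas. The bound on a maximum of dependent variables and its cyclic coupling are due to Lai and Robbins [11]. Combining quantile functions with an $L^2$ inequality is standard for order statistics [12]. Our constructions use stratified sampling [13], and they are related to complete mixability [14] and two-point martingale couplings [15]. To our knowledge, the cubic law, the sharp bound and the minimax constants are new.

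## 2 Impact of Error Dependence on Estimation Bias

### 2.1 Ensemble Q-learning with Correlated Errors

Fix a next state with $A\ge2$ actions and true values $Q(a)$, and write $p=1/A$. Approximator $i$ reports $Q^i(a)=Q(a)+e^i(a)$. With discount factor $\gamma\in(0,1]$, the target built from $M$ approximators has estimation error

$$Z_M=\gamma\Big(\max_a\min_{i\le M}Q^i(a)-\max_aQ(a)\Big)\le\gamma\max_a\min_{i\le M}e^i(a).\tag{1}$$

Equality holds when the actions are *tied*, meaning that all $Q(a)$ are equal. The estimation bias is $\mathbf E[Z_M]$.

**The error model.** As in [4], $e^i(a)=\tau_iU^i_a$, where $U^i_a\sim\mathcal U(-1,1)$ and the widths $\tau_i$ are positive. In place of independence we assume, for some $\rho\in[0,1]$,

$$\operatorname{Corr}\big(e^i(a),e^j(a)\big)\le\rho\qquad\text{for all }a\text{ and }i\ne j.\tag{2}$$

Define

$$v_M=\rho+\frac{1-\rho}{M},\qquad \tau_{\rm H}=\frac{M}{\sum_i\tau_i^{-1}}.$$

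By (2), the average $\bar U_a=M^{-1}\sum_iU_a^i$ has variance at most $v_M/3$.

We consider two cases. With **independent actions**, the vectors $(e^i(a))_i$ are i.i.d. over $a$. In the **general case**, dependence across actions is unrestricted.

For comparison, fully independent errors of common width $\tau$ and tied actions give

$$\mathbf E[Z_M]=\gamma\tau\Big(1-2\prod_{k=1}^A\frac{k}{k+1/M}\Big)\tag{3}$$

by [2]. This changes sign at $M=\log_2A+O(1)$.

### 2.2 An Illustrative Example

Let $M$ be even, let all widths be 1, and let the actions be tied. Set $\delta=M^{-1/3}$. Independently for each action, draw $W\sim\mathcal U(-1,1)$ and assign the errors as follows.

(I) If $|W|\le\delta$, every approximator has error $W$.

(II) Otherwise, a uniformly random half have error $W$ and the others have error $-W$.

Each error is uniform, and the ensemble average has variance $\delta^3/3=1/(3M)$. Since the approximators are exchangeable, they are exactly uncorrelated.

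The ensemble minimum has decreasing quantile function $q(t)=\delta-2t+(t-\delta)_+$. Evaluating it at the smallest of $A$ independent $\mathcal U(0,1)$ variables gives

$$\mathbf E[Z_M]=\gamma\Big(M^{-1/3}-\frac{2-(1-\delta)^{A+1}}{A+1}\Big).$$

This is positive whenever $M\le(A+1)^3/8$.

The exponent has a simple source. The maximization finds an action on which the ensemble agrees, provided that agreement has probability of order $1/A$. Agreement on an error of size $1/A$ then contributes only order $A^{-3}$ to the covariance.

## 3 Critical Ensemble Size and Error Feedback

### 3.1 Matching Bounds on Estimation Bias

**The case with independent actions.** Here the only change to the model of [4] is that (2) replaces independence between approximators.

**Theorem 1.** *For each $A\ge2$ there is a number $\rho_{\rm ind}(A)\in(0,4/A^3)$, defined in (11), with the following properties for independent actions and $M\ge2$.*

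*(i) If $v_M\le\rho_{\rm ind}(A)$, then $\mathbf E[Z_M]\le0$ for all widths, action values and uniform errors satisfying (2).*

*(ii) If $v_M>\rho_{\rm ind}(A)+M^{-2}$, then $\mathbf E[Z_M]>0$ for some exchangeable ensemble with uniform errors of equal width, tied actions and pairwise correlation exactly $\rho$.*

The proof is in Appendix A.2. When $\rho=0$, the covariance matrix of all $MA$ errors in (ii) is a multiple of the identity.

**The general case with dependent actions.** For $0<u\le A$, put

$$
\begin{aligned}
v(u)&=p^3\big[1+3(1-p)u^2-(1-u)_+^2(1+2u)\big],\\
b(u)&=p\big[(1-p)u-\tfrac12(1-u)_+^2\big].
\end{aligned}\tag{4}
$$

We have $v(0+)=0$, $b'>0$ and $v'=6p^2u\,b'$. We may therefore define $B_A(v(u))=b(u)$, extended by $B_A(x)=1-p$ for $x\ge v(A)=1-(1-p)^3$.

**Theorem 2.** *For all widths, action values and uniform errors satisfying (2),*

$$\mathbf E[Z_M]\le\gamma\,\tau_{\rm H}\,B_A(v_M).$$

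*For every $M\ge2$, the general case contains an exchangeable ensemble with common width $\tau$, tied actions and pairwise correlation exactly $\rho$ such that*

$$\mathbf E[Z_M]\ge\gamma\,\tau\,B_A(v_M-M^{-2}).$$

*The unique zero of $B_A$ is*

$$\rho_{\rm gen}(A)=\frac{u_A(3-u_A^2)}{2A^3},\qquad u_A=2-p-\sqrt{(2-p)^2-1}.\tag{5}$$

The proof is in Appendix A.3. For $v(1)\le x\le v(A)$, the formula simplifies to

$$B_A(x)=\sqrt{(A-1)(x-A^{-3})/3}.$$

Aven's bound [8] for the maximum of the ensemble *averages* is the same expression without the term $A^{-3}$. In the worst case, that term is all that minimization gains over his bound in this range.

**Determination of the critical size.** In either case, let $M^*$ be the smallest $M$ for which $\mathbf E[Z_M]\le0$ holds for all widths, action values and uncorrelated approximators. Let $\rho^*$ be the corresponding threshold, $\rho_{\rm ind}(A)$ or $\rho_{\rm gen}(A)$.

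**Corollary 1.** *For uniform errors, the following hold in both cases.*

*(i) $\lceil1/\rho^*\rceil-2\le M^*\le\lceil1/\rho^*\rceil$. In particular,*

$$\frac{A^3}{4}-2<M^*_{\rm ind}\le M^*_{\rm gen}=(1+o(1))\Big(\frac{1+\sqrt3}{2}A\Big)^3.$$

*(ii) Some ensemble size guarantees nonpositive bias under (2) if and only if $\rho<\rho^*$. If $\rho\ge\rho^*$, then for every $N\ge2$ there is a pool of $N$ approximators on which every rule for selecting a nonempty subset has positive bias. This includes rules that see the realized errors.*

The cubic order also holds for other marginals, including the Gaussian.

**Proposition 1.** *Suppose instead that all errors share a fixed symmetric law of finite variance, whose density is bounded above everywhere and bounded away from zero near the origin. Then $M^*=\Theta(A^3)$ as $A\to\infty$ in both cases.*

Both statements are proved in Appendix A.4.

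### 3.2 Limits of Second-Order Error Feedback

AdaEQ aims at a bias close to zero, so errors of both signs matter. Let $\mathcal P_{A,N}$ be the class of exchangeable pools of $N\ge2$ uncorrelated approximators with $\mathcal U(-\tau,\tau)$ errors and independent, tied actions.

A *second-order feedback rule* knows the true values, the error law of each individual approximator, and the covariance matrix of all errors. It draws a size $M$ and then a uniformly random subset of that size, independently of the realized errors at the target state. This idealizes AdaEQ, whose feedback is an average of empirical standard deviations.

The feedback is the same throughout $\mathcal P_{A,N}$. On this class, a rule is therefore just a distribution $\lambda$ on $\{1,\dots,N\}$. Define

$$R_{\rm det}=\min_M\sup_{\mathcal P_{A,N}}\frac{|\mathbf E[Z_M]|}{\gamma\tau},\qquad R_{\rm rand}=\inf_\lambda\sup_{\mathcal P_{A,N}}\frac{\big|\sum_M\lambda_M\mathbf E[Z_M]\big|}{\gamma\tau}.$$

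Both quantities are at most 1.

**Theorem 3.** *Let $A\to\infty$ and $N=N(A)\ge2$.*

*(i) If $N/A\to0$, then $R_{\rm det}\to1$ and $R_{\rm rand}\to1$.*

*(ii) If $N/A\to\infty$, then $R_{\rm det}\to\sqrt2-1$ and $R_{\rm rand}\to1/3$. The first limit is attained by $M=\lceil2\log_2A\rceil$. The second is attained by taking $M=2$ with probability $1/3$ and $M=N$ otherwise.*

The proof is in Appendix A.5. Under full independence, randomizing between the two sizes adjacent to the sign change of (3) gives exactly zero bias. The constants in Theorem 3 thus measure the cost of dependence that covariances do not reveal.

## 4 Numerical Illustration

The table gives the critical size for uniform errors of equal width. Its entries are evaluations of (3), (5) and Corollary 1.

| Number of actions | 4 | 10 | 18 |
|---|---|---|---|
| Fully independent errors | 3 | 4 | 5 |
| Uncorrelated approximators, independent actions | $\ge15$ | $\ge249$ | $\ge1457$ |
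| Uncorrelated approximators, general case | 139–141 | 2407–2409 | 14410–14412 |

The experiments in [4] use a pool of ten approximators. With only four independent actions, an uncorrelated pool of that size can overestimate under every adaptation rule.

## 5 Conclusion

In the one-step uniform error model, weakening independence to zero correlation raises the worst-case critical ensemble size from logarithmic to cubic in the number of actions. Theorem 2 shows how far a bias bound based on correlations can go. Theorem 3 does the same for feedback based on marginals and covariances.

These are worst-case results about error laws, and we do not claim that neural network training produces the extremal laws. Theorem 3 also does not cover feedback that measures the distribution of the ensemble minimum directly. Our results give a reason to prefer feedback of that kind.

# Appendix

## A Proofs

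### A.1 Preliminary Lemmas

Lemma 1 reduces the bias to a variational problem on $(0,1)$. Lemma 2 solves that problem, and Lemma 3 turns its solutions into ensembles.

Unmarked integrals are over $(0,1)$, and $\|\cdot\|$ is the $L^2(0,1)$ norm. Write $\bar y(t)=t^{-1}\int_0^ty$. A pair $(q,y)$ of bounded measurable functions is *admissible* if

$$\int y=0,\qquad q(t)\le\min\{y(t),\ \bar y(t)-t\}\quad\text{a.e.}\tag{6}$$

The two cases correspond to the nonincreasing probability densities

$$\omega_{\rm ind}(t)=A(1-t)^{A-1},\qquad\omega_{\rm gen}(t)=A\,\mathbf 1\{t\le p\}.$$

**Lemma 1.** *Under (2), there is an admissible pair with $3\|y\|^2\le v_M$ and $q(t)\le1-2t$ such that $\mathbf E[Z_M]\le\gamma\tau_{\rm H}\int\omega q$, where $\omega$ is the density of the case considered.*

*Proof.* Let $m_a=\min_ie^i(a)/\tau_{\rm H}$. Choose an action $J$ uniformly and independently of the errors. Each $U^i_J$ is uniform, and $\mathbf E[\bar U_J^2]\le v_M/3$.

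Let $q$ be the nonincreasing quantile function of $m_J$. After enlarging the probability space, we can write $m_J=q(T)$ a.s. with $T\sim\mathcal U(0,1)$. Put $y(t)=\mathbf E[\bar U_J\mid T=t]$. Then $\int y=0$ and $3\|y\|^2\le v_M$.

We have $U^i_J\ge(\tau_{\rm H}/\tau_i)m_J$, and the coefficients $\tau_{\rm H}/\tau_i$ average to 1. Hence $y\ge q$ a.e.

Given $T\le t$, the variable $U^i_J$ has density at most $1/(2t)$ and is at least $\ell_i=(\tau_{\rm H}/\tau_i)q(t)$. Its conditional mean is therefore at least

$$\ell_i+\int_0^{2t}\Big(1-\frac{x}{2t}\Big)dx=\ell_i+t.$$

Since $U_J^i\le1$, the same argument shows that this mean is at most $1-t$. Averaging over $i$ gives $q(t)+t\le\bar y(t)\le1-t$.

With independent actions, the $m_a$ are i.i.d., so $\mathbf E[\max_am_a]=\int\omega_{\rm ind}q$. In general, as in [11],

$$\mathbf E[\max_am_a]\le q(p)+\sum_a\mathbf E(m_a-q(p))_+=\int\omega_{\rm gen}q.$$

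Now apply (1). ∎

Fix either density $\omega$, and set

$$\Omega(t)=\int_0^t\omega,\qquad G(t)=\int_t^1\frac{\omega(x)}x\,dx.$$

Note that $t^2/\Omega(t)$ is increasing. For $h\in(0,p]$ and $\kappa\ge h^2/\Omega(h)$, define

$$
y_*(t)=\begin{cases}\kappa\big(G(h)-1+\Omega(h)/h\big)+h-2t,&t\le h,\\ \kappa\big(G(t)-1\big),&t>h,\end{cases}
\qquad q_*(t)=\bar y_*(t)-t.\tag{7}
$$

**Lemma 2.** *If $\omega=\omega_{\rm ind}$, assume also that $\kappa\le2/(A(A-1))$. Then $\int y_*=0$, $q_*=y_*$ on $(0,h]$, and every admissible pair satisfies*

$$\int\omega q\le\int\omega q_*+\frac{\|y\|^2-\|y_*\|^2}{2\kappa}.\tag{8}$$

*If $\kappa=h^2/\Omega(h)$, then $-1\le\bar y_*'\le0$ a.e. and $(q_*,y_*)$ is admissible.*

*Proof.* On $(0,h]$, the function $y_*$ is affine with slope $-2$, so $\bar y_*=y_*+t$ and $q_*=y_*$. For $t\ge h$,

$$\bar y_*(t)=\kappa\big(G(t)-1+\Omega(t)/t\big).\tag{9}$$

Indeed, the two sides agree at $h$, and after multiplication by $t$ both have derivative $\kappa(G-1)$. Taking $t=1$ gives $\int y_*=0$.

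Define the multiplier

$$\varphi(t)=\begin{cases}\omega(t)-\Omega(t)/t+t/\kappa,&t\le h,\\ \omega(t),&t>h.\end{cases}$$

We have $\varphi\le\omega$, because $\kappa\ge t^2/\Omega(t)$ on $(0,h]$. We also have $\varphi\ge0$. For $\omega_{\rm gen}$, it equals $t/\kappa$ on $(0,h]$. The density $\omega_{\rm ind}$ is $A(A-1)$-Lipschitz, so in that case

$$\Omega(t)/t-\omega(t)\le A(A-1)t/2\le t/\kappa.$$

Weight the two inequalities in (6) by $\omega-\varphi$ and $\varphi$. By Fubini's theorem,

$$\int\omega q\le\int Ky-\int t\varphi(t)\,dt,\qquad K(t)=\omega(t)-\varphi(t)+\int_t^1\frac{\varphi(x)}x\,dx.\tag{10}$$

For $(q_*,y_*)$ the two sides are equal. This is because $q_*=\bar y_*-t$ everywhere and $q_*=y_*$ wherever $\varphi\ne\omega$.

For $t>h$, we have $K=G$. For $t\le h$, the identity $\varphi(x)/x=(\Omega(x)/x)'+1/\kappa$ on $(0,h)$ gives

$$K(t)=G(h)+\Omega(h)/h+(h-2t)/\kappa.$$

Thus $K=1+y_*/\kappa$ everywhere. Subtracting the equality case from (10) yields

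$$\int\omega(q-q_*)\le\frac1\kappa\int y_*(y-y_*)\le\frac{\|y\|^2-\|y_*\|^2}{2\kappa}.$$

Finally, $\bar y_*'=-1$ on $(0,h)$, and $\bar y_*'=-\kappa\Omega(t)/t^2$ on $(h,1)$ by (9). If $\kappa=h^2/\Omega(h)$, the latter lies in $[-1,0]$. Then $y_*-q_*=t(1+\bar y_*')\ge0$. ∎

**Lemma 3.** *Let $M\ge2$ and $3\|y_*\|^2\le v_M-M^{-2}$. Assume one of the following:*

*(a) $\kappa=h^2/\Omega(h)$;*

*(b) $\omega=\omega_{\rm gen}$, $h=p$ and $p^2\le\kappa\le p$.*

*Then there are $T\sim\mathcal U(0,1)$ and an exchangeable vector $(U^1,\dots,U^M)$, with $\mathcal U(-1,1)$ marginals and pairwise correlation $\rho$, such that $\min_iU^i\ge q_*(T)$ a.s. on $\{\omega(T)>0\}$. Consequently, the case corresponding to $\omega$ contains such an ensemble with common width $\tau$, tied actions and $\mathbf E[Z_M]\ge\gamma\tau\int\omega q_*$.*

*Proof. Step 1: decompose the uniform law.* We construct probability measures $\nu_t$ with mean $y_*(t)$ and $\int\nu_t\,dt=\mathcal U(-1,1)$.

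In case (a), write $s=\bar y_*$. Let $\nu_t$ put mass $(1-s'(t))/2$ at $s(t)-t=q_*(t)$ and mass $(1+s'(t))/2$ at $s(t)+t$. Its mean is $s+ts'=y_*$. For continuous $f$ with primitive $F$, the equality $s(1)=0$ gives

$$\int_0^1\nu_t(f)\,dt=\frac12\Big[F(s(t)+t)-F(s(t)-t)\Big]_{0}^{1}=\frac{F(1)-F(-1)}2.$$

So the mixture is uniform.

In case (b), let $\nu_t$ be the point mass at $y_*(t)=q_*(t)$ for $t\le p$. These masses produce density $1/2$ on the interval $I$ with center $\kappa(A-1)$ and length $2p$. Since $\kappa\le p$, we have $I\subset[-1,1]$. For $t>p$, let $\nu_t$ be uniform on $[-1,1]\setminus I$. The mixture is uniform, which forces this last measure to have mean $-\kappa=y_*(t)$.

*Step 2: sample the approximators.* Given $T=t$, evaluate the increasing quantile function of $\nu_t$ at $(j-1+V_j)/M$ for $j=1,\dots,M$, where the $V_j$ are independent $\mathcal U(0,1)$ variables. Permute the results uniformly. The vector is exchangeable and each coordinate has conditional law $\nu_t$. Hence its marginals are uniform and its minimum obeys the required bound.

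Let $D(t)$ be the sum of the conditional variances of the $M$ values before permutation. Then

$$\operatorname{Var}(\bar U)=\|y_*\|^2+M^{-2}\int D.$$

In case (a), at most one value is nonconstant and its range is $2t$. Thus $D(t)\le t^2$.

In case (b), $D(t)=0$ for $t\le p$. For $t>p$, all but at most one of the values are uniform on intervals of length $2(1-p)/M$. The remaining one has range at most $2p+2(1-p)/M\le1+p$. Therefore

$$\int D\le(1-p)\Big[\frac{(1-p)^2}{12}+\frac{(1+p)^2}4\Big]=\frac{1-p^3}3.$$

In both cases $3\operatorname{Var}(\bar U)\le v_M$, so the common correlation $\rho'$ is at most $\rho$. If $\rho'<\rho$, overwrite every coordinate by $U^1$ on an independent event of probability $(\rho-\rho')/(1-\rho')$. This preserves the marginals and exchangeability, cannot lower the minimum, and makes the correlation exactly $\rho$.

*Step 3: couple the actions.* For $\omega_{\rm ind}$, take independent uniforms $T_a$. For $\omega_{\rm gen}$, take $T_a=(T_0+a/A)\bmod1$ with $T_0$ uniform. In both cases $\min_aT_a$ has density $\omega$. Generate each action's errors from $T_a$, using fresh randomness, and multiply them by $\tau$. With tied actions, $Z_M\ge\gamma\tau q_*(\min_aT_a)$. ∎

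### A.2 The Proof of Theorem 1

Take $\omega=\omega_{\rm ind}$ and $\kappa=h^2/\Omega(h)$, and write $(q_h,y_h)$ for the pair (7). Bonferroni's inequality gives

$$\Omega(p)\ge1-\binom A2p^2=\frac{A+1}{2A}.$$

Hence $\kappa\le2/(A(A+1))$ for all $h\le p$, and Lemma 2 applies.

Here $y_h(t)=\kappa(G(\max\{t,h\})-1)+2(h-t)_+$, which is continuous in $h$ in the supremum norm. So both $\|y_h\|$ and $\psi(h)=\int\omega q_h$ are continuous.

As $h\to0$, we have $\kappa\sim h/A$ and $G(h)\le A\ln(1/h)$. Thus $y_h\to0$ uniformly and $\psi(h)\to-1/(A+1)$. At $h=p$, the bound $q_h'\ge-2$ gives

$$\psi(p)\ge\kappa(G(p)-1)+\frac2A-\frac2{A+1}>0.$$

Let $h_A$ be the largest zero of $\psi$ in $(0,p)$, and define

$$\rho_{\rm ind}(A)=3\|y_{h_A}\|^2>0.\tag{11}$$

Part (i) follows from Lemma 1 and (8) at $h=h_A$. For part (ii), choose $h>h_A$ close enough to $h_A$ that $3\|y_h\|^2\le v_M-M^{-2}$. Then $\psi(h)>0$, and Lemma 3(a) supplies the ensemble.

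To bound (11), let $(q,y)$ be the admissible pair (7) for $\omega_{\rm gen}$, $h=p$ and $\kappa=p^2$. It has $y(t)=2(p-t)_+-p^2$, so $3\|y\|^2=4p^3-3p^4$. Moreover $q(t)\ge2p-p^2-2t$, so

$$\int\omega_{\rm ind}q\ge\frac{A-1}{A^2(A+1)}>0.$$

Applying (8) for $\omega_{\rm ind}$ at $h_A$ to this pair gives $\rho_{\rm ind}(A)<3\|y\|^2<4/A^3$. ∎

### A.3 The Proof of Theorem 2

Take $\omega=\omega_{\rm gen}$, $h=p\min\{u,1\}$ and $\kappa=up^2$. This is case (a) of Lemma 3 for $u\le1$, and case (b) for $1\le u\le A$. We claim that

$$3\|y_*\|^2=v(u),\qquad\int\omega q_*=b(u).\tag{12}$$

Suppose $u\le1$, and put $L=\ln(1/u)$. The function $y_*+\kappa$ equals $hL+2(h-t)$ on $(0,h]$, equals $h\ln(p/t)$ on $(h,p]$, and vanishes afterward. Since $\int y_*=0$,

$$
\begin{aligned}
\|y_*\|^2+\kappa^2&=h^3\big[(L+1)^2+\tfrac13\big]+h^2p\big[2-u(L^2+2L+2)\big]\\
&=p^3\big(2u^2-\tfrac23u^3\big).
\end{aligned}
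$$

This is the first identity in (12). By (9), $y_*-q_*=(t-h)_+$ on $(0,p]$. Also $\int_0^py_*=\kappa(1-p)$. Therefore

$$\int\omega q_*=A\big[\kappa(1-p)-\tfrac12(p-h)^2\big]=b(u).$$

Suppose $u\ge1$. Then $q_*=y_*=\kappa(A-1)+p-2t$ on $(0,p]$, and $y_*=-\kappa$ afterward. Hence $\|y_*\|^2=\kappa^2(A-1)+p^3/3$ and $\int\omega q_*=\kappa(A-1)$. This proves (12).

For the upper bound, first let $v_M\le v(A)$. Choose $u$ with $v(u)=v_M$, and combine Lemma 1, (8) and (12). If $v_M>v(A)$, the inequality $q(t)\le1-2t$ in Lemma 1 gives $\int\omega q\le1-p$.

For the lower bound, apply Lemma 3 with $v(u)=\min\{v_M-M^{-2},v(A)\}$.

Finally, $b(u)=0$ means that $u<1$ and $(1-u)^2=2(1-p)u$, so $u=u_A$. Substituting in (4) gives

$$v(u_A)=p^3\big[1-(1-u_A)^2(1+u_A/2)\big],$$

which is (5). ∎

### A.4 The Proofs of Corollary 1 and Proposition 1

**Corollary 1.** In both cases, $v_M\le\rho^*$ guarantees nonpositive bias, and $v_M>\rho^*+M^{-2}$ permits positive bias.

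With $\rho=0$, the first condition holds at $M=\lceil1/\rho^*\rceil$. If $2\le M\le\lceil1/\rho^*\rceil-3$, then

$$\rho^*<\frac1{M+2}\le\frac1M-\frac1{M^2},$$

so the second condition holds. Size $M=1$ overestimates by (3). For the asymptotic formula, $u_A\to2-\sqrt3$, and so

$$A^3\rho_{\rm gen}(A)\to6\sqrt3-10=\Big(\frac2{1+\sqrt3}\Big)^3.$$

If $\rho<\rho^*$, then $v_M\le\rho^*$ for large $M$. Now let $\rho\ge\rho^*$. Theorem 1 and (5) give $\rho^*<1/2$, so for $N\ge2$,

$$v_N\ge\rho^*+\frac{1-\rho^*}N>\rho^*+N^{-2}.$$

Some pool therefore has $\mathbf E[Z_N]>0$. The target from any nonempty subset is pointwise at least the target from the whole pool. ∎

**Proposition 1.** Let the common law have variance $\sigma^2$. Let its density be at most $L$ everywhere and at least $\ell>0$ on $[-\epsilon,\epsilon]$.

Repeat the proof of Lemma 1 with the unnormalized errors. The conditional density is now at most $L/t$, so by Cauchy–Schwarz,

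$$q(t)\le\bar y(t)-\frac t{2L}\le\frac\sigma{\sqrt{Mt}}-\frac t{2L}.$$

Integrating against $\omega_{\rm gen}$ gives $\mathbf E[Z_M]/\gamma\le2\sigma\sqrt{A/M}-1/(4LA)$. Thus $M\ge64\sigma^2L^2A^3$ suffices.

For the lower bound, use the example of Section 2.2 with $W$ drawn from the given law. Choose $\delta$ so that $\mathbf E[W^2;|W|\le\delta]=\sigma^2/M$, which makes the approximators uncorrelated. Then $\delta^3\ge3\sigma^2/(2LM)$, and $\delta\le\epsilon$ for large $M$.

The ensemble minimum $m$ satisfies $-|W|\le m\le\delta$, and $\mathbf P(m>x)\ge\ell(\delta-x)$ for $x\in[-\epsilon,\delta]$. Hence

$$\frac{\mathbf E[Z_M]}\gamma=\delta-\int_{-\infty}^\delta\mathbf P(m\le x)^A\,dx\ge\delta-\frac1{\ell A}-\mathbf P(|W|\ge\epsilon)^{A-1}\,\mathbf E|W|.$$

For a small constant $c>0$ and large $A$, this is positive at $M=2\lfloor cA^3\rfloor$. Deleting approximators handles all smaller sizes. ∎

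### A.5 The Proof of Theorem 3

Normalize $\gamma=\tau=1$ and write $\beta_M=\mathbf E[Z_M]$. By exchangeability we may use the first $M$ approximators, so the minima are i.i.d. across actions.

**Part (i).** Put $A'=\lceil6\sqrt{AN}\rceil$. For large $A$ we have $A'\ge6N$, so $3/A'\le1/N-1/N^2$.

Apply Lemma 3(b) with $A'$ in place of $A$, and with $\kappa=1/A'$, $M=N$ and $\rho=0$. Its hypothesis holds because (12) gives $3\|y_*\|^2=1-(1-1/A')^3\le3/A'$. The resulting vector has minimum at least $1-2/A'$ with probability at least $1/A'$.

Use independent copies for the $A$ actions. Then for every $M\le N$,

$$\beta_M\ge\beta_N\ge1-2/A'-2e^{-A/A'}\to1.$$

**Part (ii), lower bounds.** Put $z_M=A^{-1/M}$ and $g(z)=\min\{1,1/z-1\}$, with $g(0)=1$. Fix $\eta=1/n$ for an integer $n\ge2$. We exhibit two pools in $\mathcal P_{A,N}$.

The first is fully independent. For this pool, $\beta_M=1-2\mathbf E[T^{1/M}]$, where $T$ is the smallest of $A$ independent $\mathcal U(0,1)$ variables. Since $\mathbf P(T<A^{-1-\eta})\le A^{-\eta}$,

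$$\beta_M\le1-2z_M^{1+\eta}+2A^{-\eta}.\tag{13}$$

For the second pool, define laws $\mu_0,\dots,\mu_{n-1}$. The law $\mu_j$ spreads mass

$$w_j=\frac{1-\eta/2}{1-\eta/2+j\eta}$$

uniformly on $[(j-\frac12)\eta,(j+\frac12)\eta]$, and the remaining mass uniformly on $[-1,-1+\eta]$. Each $\mu_j$ has mean zero and density at most $1/\eta$. We can therefore write

$$\mathcal U(-1,1)=\frac{\eta^2}2\sum_{j<n}\mu_j+\Big(1-\frac\eta2\Big)\mu$$

for a probability measure $\mu$ with mean zero. For each action independently, select a component of this mixture and draw all $N$ errors i.i.d. from it. The errors are uniform, exchangeable and uncorrelated.

Given $M$, let $j$ be the largest index with $w_j\ge\zeta:=z_M^{1-\eta}$. It exists because $w_0=1$. We claim that

$$(j-\tfrac12)\eta\ge g(\zeta)-2\eta.$$

This is immediate if $j=n-1$. Otherwise $w_{j+1}<\zeta$, which gives $(j+1)\eta>(1-\eta/2)(1/\zeta-1)\ge g(\zeta)-\eta/2$.

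Each action has minimum at least $(j-\frac12)\eta$ with probability at least $\frac12\eta^2w_j^M\ge\frac12\eta^2A^{\eta-1}$. Therefore

$$\beta_M\ge g(z_M^{1-\eta})-2\eta-2\exp(-\eta^2A^\eta/2).\tag{14}$$

As $\eta\to0$, we have $z^{1\pm\eta}\to z$ uniformly on $[0,1]$, and $g$ is Lipschitz. Fix $\epsilon>0$, take $\eta$ small, and then take $A$ large. By (13) and (14), simultaneously for all $M$, the first pool has $-\beta_M\ge2z_M-1-\epsilon$ and the second has $\beta_M\ge g(z_M)-\epsilon$.

The minimum of $\max\{2z-1,g(z)\}$ is $\sqrt2-1$, attained at $z=1/\sqrt2$. Hence $R_{\rm det}\ge\sqrt2-1-\epsilon$.

For a randomized rule, put $\bar z=\sum_M\lambda_Mz_M$. Since $g(z)\ge1-z$, its worst-case absolute bias is at least

$$\max\{2\bar z-1,\ 1-\bar z\}-\epsilon\ge\tfrac13-\epsilon.$$

**Part (ii), upper bounds.** Fix any pool in $\mathcal P_{A,N}$, an action, and $x\in(-1,1)$. Let $F$ be the fraction of the $N$ errors that exceed $x$, and let $\bar U$ be the average of all $N$ errors. Then

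$$\mathbf E[F]=\frac{1-x}2,\qquad F\le\frac{1+\bar U}{1+x},\qquad\mathbf E[\bar U^2]=\frac1{3N}.$$

The minimum $m$ of $M$ errors satisfies $\mathbf P(m>x)=\mathbf E\big[\binom{NF}M/\binom NM\big]$. The ratio inside lies between $(F-M/N)_+^M$ and $F^M$. Jensen's and Chebyshev's inequalities give, for every $\epsilon>0$,

$$\Big(\frac{1-x}2-\frac MN\Big)_+^M\le\mathbf P(m>x)\le\Big(\frac{1+\epsilon}{1+x}\Big)^M+\frac1{3N\epsilon^2}.\tag{15}$$

These bounds are uniform over the class.

Take $M=\lceil2\log_2A\rceil$, so that $M/N\to0$. If $x<1-\sqrt2$, the left side of (15) gives $A\,\mathbf P(m>x)\to\infty$. By independence across actions, $\mathbf P(Z_M>x)\to1$. If $x>\sqrt2-1$, the right side with small $\epsilon$ gives $A\,\mathbf P(m>x)\to0$, so $\mathbf P(Z_M>x)\to0$. Since $|Z_M|\le1$, we obtain $|\beta_M|\le\sqrt2-1+o(1)$ uniformly.

For the randomized rule, the left side of (15) shows that $\beta_2\to1$ uniformly. Also, with $\bar U_a$ the average over the whole pool at action $a$,

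$$-1\le\beta_N\le\mathbf E[\max_a\bar U_a]\le\Big(\sum_a\mathbf E[\bar U_a^2]\Big)^{1/2}=\sqrt{\frac A{3N}}\to0.$$

Thus $\big|\frac13\beta_2+\frac23\beta_N\big|\le\frac13+o(1)$ uniformly over $\mathcal P_{A,N}$. ∎
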